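# Sharp limits of sorting by weighted degrees for permuted Lipschitz tensors

Claude

*Autonomous unpublished manuscript*

## 1 Weighted-degree model

For a tensor $\Theta\in\mathbb R^{d\times\cdots\times d}$ of order $m\ge2$ and a permutation $\sigma$ of $[d]$, let $\Theta\circ\sigma$ have entries $\Theta(\sigma(i_1),\dots,\sigma(i_m))$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Theta_{(1)}$ for the mode-1 unfolding, and $P^{\otimes m}\Theta$ for the result of applying a matrix $P$ along every mode. The parameters $m$, $L>1$ and $\beta\in(0,1]$ are fixed, and $\tilde O$ hides powers of $\log d$.

**Definition 1** (Signal class). Let $\deg(i)$ be the average of the slice $\Theta(i,\cdot,\dots,\cdot)$. The class $\mathcal P_\beta$ consists of the symmetric tensors with

$$|\Theta(\omega)-\Theta(\omega')|\le \frac{L|\omega-\omega'|_1}{d}\ \text{ for all }\omega,\omega',\qquad \deg(i)-\deg(j)\ge\Big(\frac{i-j}{d}\Big)^{1/\beta}\ \text{ for all } i>j.$$

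**Model 1.** We observe $\mathcal Y=\Theta\circ\sigma+\mathcal E$, where $\Theta\in\mathcal P_\beta$ and $\sigma$ are unknown, and $\mathcal E$ has independent standard normal entries.

**Remark 1.** When $L=1$, the two constraints force $\deg(i)-\deg(j)=(i-j)/d+O(1/d)$ for every $\beta>0$. We exclude this degenerate case.

Following Chan and Airoldi [2], Wang [10] sorts the nodes by empirical degree, averages over blocks, and obtains the bound $d^{-2m/(m+2)}+d^{-\beta(m-1)}$. We determine how much of the second term can be removed by adaptively reweighting the degrees $d^{o(1)}$ times.

**Definition 2** ($T$-query estimator). A *weighted degree* is the vector in $\mathbb R^d$ obtained by contracting $\mathcal Y$ with $m-1$ vectors along any $m-1$ modes. A $T$-query estimator has two steps.

1. Sorting: query $T$ weighted degrees, and use the answers to choose an orthogonal projection $P$ on $\mathbb R^d$. Adaptivity, randomization and unlimited computation are allowed.
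2. Blocking: return $\hat\Theta=P^{\otimes m}\mathcal Y$.

We identify a partition of $[d]$ with the projection that averages over its classes. The estimator of [10] then has $T=1$. Degrees into chosen sets of nodes and steps of tensor power iteration are other examples of queries.

We use the risks

$$\mathcal R=d^{-m}\,\mathbb E\|\hat\Theta-\Theta\circ\sigma\|^2,\qquad \mathcal R_*=d^{-m}\,\mathbb E\min_\pi\|\hat\Theta-\Theta\circ\pi\|^2\le\mathcal R.$$

Put $b=\beta(m-1)$ and

$$\kappa=\begin{cases}2/3,&m=2,\\ (4+b)/6,&m\ge3,\end{cases}\qquad \rho=\min\Big\{\frac{2m}{m+2},\ \max(b,\kappa)\Big\}.$$

**Theorem 1.1** (Lower bound). Consider Model 1. For every $\eta>0$ there is $c>0$ such that, for large $d$, every $T$-query estimator with $T\le d^c$ has $\sup_{\Theta,\sigma}\mathcal R_*\ge d^{-\rho-\eta}$.

**Theorem 1.2** (Matching upper bound). Consider Model 1 with $L$ and $\beta$ known. Some $\tilde O(1)$-query estimator, using $\tilde O(d^m)$ arithmetic operations, has $\sup_{\Theta,\sigma}\mathcal R=\tilde O(d^{-\rho})$.

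**Theorem 1.3** (Arbitrary linear statistics). Consider Model 1 with $m\ge3$ and $1\le b<2m/(m+2)$. Let the sorting step instead use at most $d^b$ adaptively chosen linear functionals of $\mathcal Y$, of any form. Then $\sup_{\Theta,\sigma}\mathcal R_*\ge d^{-b-\eta}$ for every $\eta>0$ and large $d$.

**Remark 2.** For estimators with $d^{o(1)}$ queries, and up to factors $d^{o(1)}$, the theorems have three consequences.

- The sufficient condition $\beta\ge\frac{2m}{(m-1)(m+2)}$ of [10] for the rate $d^{-2m/(m+2)}$ is necessary, at every order $m$.
- One unweighted degree is already optimal if $m=2$ and $\beta\ge2/3$, or if $m\ge3$ and $\beta\ge\frac4{5(m-1)}$.
- For smaller $\beta$, the exponent improves from $b$ to $\kappa$, and no further.

The lower bounds also apply to the loss for the sorted tensor $\Theta$ used in [10], because $\mathcal R_*$ minimizes over labelings. The improvement is proved only for estimating $\Theta\circ\sigma$. The lower bounds need no hardness conjecture, but they do not cover all polynomial-time algorithms.

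**Remark 3** (Earlier work). Lee and Wang [4] extend sorting and blocking to smoother tensors. For Lipschitz graphons, singular value thresholding attains $d^{-2/3}$ [11], and Luo and Gao [5] prove a low-degree lower bound of about $d^{-3/4}$. Theorem 1.1 reaches the exponent $2/3$ in a different computational model, with Gaussian noise.

The closest query lower bounds concern spiked matrices [7], planted cliques [6] and a rank-one cubic tensor [3]. With $d^{o(1)}$ queries, the barrier in [3] lies at mean squared entry size $d^{-1}$. Our example reaches $d^{-4/5}$ and above by having polynomial rank, and it must also withstand the information in strictly increasing degrees.

We borrow the orthogonalization of queries from [7], and Lemma 4 follows the adaptive sensing argument of [1]. Clustering by filtered random vectors, as in Lemma 6, appears in [8]. Standard concentration bounds can be found in [9].

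**The hard example.** Suppose $b<2m/(m+2)$, which implies $\beta<2/m$ and $\rho=\max(b,\kappa)$. If $m=2$, suppose also that $\beta\ge2/3$. Take $\eta$ small in terms of $m$ and $\beta$. Put $L_0=(1+L)/2$, and choose an integer $C_0$ with $(1-2/C_0)L_0>1$. Set

$$n=\lfloor d^{1-b/2-\eta}\rfloor,\qquad M=\Big\lfloor\frac d{(C_0+1)n}\Big\rfloor,\qquad K=\lceil d^{(\rho-b)/2}\rceil,$$

$$k=KM\asymp d^{\rho/2+\eta},\qquad \epsilon=\frac1{k\log^2d},\qquad s=8(2n/d)^{1/\beta}.$$

1. *Degrees.* Place $M$ cells of $n$ consecutive nodes in $[d]$, with $C_0n$ nodes between successive cells. Draw independent $t_i\sim\mathrm{Unif}[0,1]$ for nodes in cells, and put $t_i=0$ elsewhere. Call a step $(j,j+1)$ *steep* unless it lies within a cell. Let $N_i$ count the steep steps before $i$, and let $M_i$ count the cells entirely before $i$. Define the additive tensor
$$\Psi(i_1,\dots,i_m)=\psi_{i_1}+\dots+\psi_{i_m},\qquad \psi_i=L_0N_i/d+s(M_i+t_i).$$

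2. *Hidden columns.* Fix a smooth nonzero $\varphi$ supported in $[0,1]$, with $|\varphi|\le1$, that is orthogonal to all polynomials of degree at most $3/\eta$. For $a=(c,j)$, where $c$ is a cell and $j\in[K]$, let $\varphi_a(t)=\varphi(2Kt-j+1)$. This function vanishes outside $J_a=[\frac{j-1}{2K},\frac j{2K})$. Let $U\in\mathbb R^{d\times k}$ have columns $u_a(i)=\varphi_a(t_i)\mathbf 1\{i\in c\}$.

3. *Core.* Let $G\in\mathbb R^{k\times\cdots\times k}$ have independent standard normal entries at tuples from $m$ distinct cells, and zeros elsewhere. Let $S=\mathrm{Sym}\,G$ be its average over permutations of the modes. Put
$$\theta=\tfrac\epsilon2\,U^{\otimes m}S,\qquad\mathcal Y'=\Psi+\theta+\mathcal E.$$

We say that a projection $P$ computed from $\mathcal Y'$ *misses* $U$ if

$$\mathbb P\big(\operatorname{rank}P\le d^{1-\eta}\ \text{ and }\ \|PU\|^2>d^{1-\eta/2}\big)=o(1).$$

*Proof of Theorems 1.1 and 1.3.* If $b\ge 2m/(m+2)$, apply Lemma 5. If $m=2$ and $\beta<2/3$, raise $\beta$ to $2/3$, which shrinks the class and preserves $\rho$. We may therefore run the estimator on the hard example.

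It uses at most $d^{1+c}$ linear functionals in Theorem 1.1, and at most $d^b$ in Theorem 1.3. Since $m-\rho>\max(1,\rho)$, both numbers are $o(\epsilon^2d^m)$ for small $\eta$ and $c$. By Lemma 3 or 4, its projection misses $U$, so Lemma 2 applies.

By Lemma 1, replacing $\Psi$ with $\tilde\Psi$ changes the joint law by $o(1)$ in total variation, and gives an instance of Model 1 with probability $1-o(1)$. Hence $\sup\mathcal R_*\gtrsim\epsilon^2\gg d^{-\rho-3\eta}$. Since $\eta$ is arbitrarily small, both theorems follow. $\square$

**Lemma 1** (Admissibility). With probability $1-o(1)$ over $(t,G)$, there is an additive tensor $\tilde\Psi$ with $\|\tilde\Psi-\Psi\|=o(1)$ such that $\tilde\Psi+\theta$ is a permuted member of $\mathcal P_\beta$.

**Lemma 2** (Cost of missing $U$). Suppose $P$ is computed from $o(\epsilon^2d^m)$ adaptive linear functionals of $\mathcal Y'$ and misses $U$. Then, with probability $1-o(1)$,
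$$\min_\pi\|P^{\otimes m}\mathcal Y'-(\tilde\Psi+\theta)\circ\pi\|^2\gtrsim\epsilon^2d^m.$$

**Lemma 3** (Weighted degrees). A projection computed from $T\le d^{\eta/(20m^2)}$ weighted degrees of $\mathcal Y'$ misses $U$.

**Lemma 4** (Linear statistics). In the setting of Theorem 1.3, a projection computed from $d^b$ adaptive linear functionals of $\mathcal Y'$ misses $U$.

**Lemma 5** (Statistical error). For every $\beta$, every estimator has $\sup\mathcal R_*\gtrsim d^{-2m/(m+2)}/\log^2d$.

For the upper bound, write $\Theta^*=\Theta\circ\sigma$, and call $p_i=\sigma(i)/d$ the *position* of node $i$. An event is *negligible* if its probability decays faster than every power of $d$.

We may simulate $N=\tilde O(1)$ independent copies of the data, each with noise variance $N$. To do so, draw standard Gaussian tensors $\mathcal Z_1,\dots,\mathcal Z_N$ with average $\bar{\mathcal Z}$, and use $\mathcal Y+\sqrt N(\mathcal Z_j-\bar{\mathcal Z})$. A query to a copy costs one query to $\mathcal Y$.

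*Proof of Theorem 1.2.* Let $P$ be any data-dependent partition, with $r$ classes. Symmetry of $\Theta^*$ and a union bound over at most $d^d$ partitions give

$$d^m\mathcal R\le m\,\mathbb E\|(I-P)\Theta^*_{(1)}\|^2+C(\mathbb Er^m+d\log d).\tag{1}$$

The quantities inside the expectations are always $O(d^m)$, so negligible events can be ignored. By lowering $\beta$ if necessary, assume $b\le2m/(m+2)$.

Put $h=d^{-b/2}$. Sort the empirical degrees of one of two copies of the data, and cut the list into $\lceil1/h\rceil$ *cells* of nearly equal size. Outside a negligible event, all degree errors are at most $d^{-(m-1)/2}\log d$. Monotonicity then puts the rank of each node $i$ within $O(dh\log d)$ of $\sigma(i)$. Thus the positions in a cell span at most $\bar h=Ch\log d$, and an interval of length $h$ meets $\tilde O(1)$ cells.

*Case $b\ge\kappa$.* Take $P$ to be the partition into cells. Then (1) gives $\mathcal R=\tilde O(h^2+(dh)^{-m}+d^{1-m})=\tilde O(d^{-b})$.

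*Case $m=2$, $b<2/3$.* Apply Lemma 6 with $W=\Theta^*$ and $\nu=1$, so that $\mathbb Er^2=O(d)$. Let $\Pi$ average over position intervals of length $d^{-1/3}$. Then
$$\|(I-P)W\|\le\|(I-P)W\|_{\rm op}\|\Pi\|+\|W(I-\Pi)\|=\tilde O(d^{2/3}),$$
and (1) gives $\mathcal R=\tilde O(d^{-2/3})$.

*Case $m\ge3$, $b<4/5$.* Put $\tau=d^{-\kappa/2}$ and $L_1=L\log^md$. Note that $\tau^3=\sqrt h/d$ and $d^{-2/5}\le\tau\le h$. Run $\lceil\log^3d\rceil$ independent trials of the following form, with a fresh copy of the data for each use of Lemma 6.

1. Draw $\omega_3,\dots,\omega_m$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $W=\Theta^*(\cdot,\cdot,\omega_3,\dots,\omega_m)$.
2. Draw $\alpha$ uniformly from $\{\tau,2\tau,4\tau,\dots\}\cap[\tau,L_1\bar h]$. Sample $\lceil\alpha^2/\tau^2\rceil$ cells without replacement, or take all cells if there are fewer. Let $V$ be their union.
3. Apply Lemma 6 with $\nu=1$ to the rows of $W$ in $V$, obtaining a partition $P_V$ of $V$. Put $v=P_V\omega_2/\sqrt{|V|}$, where $\omega_2$ is standard Gaussian on $V$, and extend $v$ by zero.
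4. If $\|v\|>d^{-1/8}$, discard the trial. Otherwise apply Lemma 6 with $\nu=d^{-1/8}$ to $W'=\Theta^*(\cdot,v,\cdot,\omega_4,\dots,\omega_m)$, obtaining a partition $P'$ of $[d]$.

Let $P$ be the common refinement of the cells and all the $P'$. Lemma 6(b) gives $\mathbb Er^m=\tilde O(d^{5m/8})$, which is $o(d^m\tau^2)$.

Let $\Delta_{ij}$ be the root mean square difference between slices $i$ and $j$ of $\Theta^*$. By Lemma 7, outside a negligible event, all $i,j$ in a common class satisfy $\Delta_{ij}^2=\tilde O(\tau^2+E_i+E_j)$. Here $E_i$ is the sum of $e_i^2$ over the kept trials, so $\sum_iE_i=\tilde O(d\tau^2)$. Therefore
$$d^{-m}\|(I-P)\Theta^*_{(1)}\|^2=\frac1d\sum_{\text{classes }\mathcal C}\frac1{2|\mathcal C|}\sum_{i,j\in\mathcal C}\Delta_{ij}^2=\tilde O(\tau^2),$$
and (1) gives $\mathcal R=\tilde O(d^{-\kappa})$.

In every case there are $\tilde O(1)$ queries and copies. Each of these, and the final averaging, costs $O(d^m)$ operations. $\square$

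**Lemma 6** (Repeated sorting). Let $\sqrt d\le n\le d$ and $d^{-1/8}\le\nu\le1$. Let $W\in\mathbb R^{n\times d}$ have rows indexed by nodes, with a known bound $\|W_i-W_j\|_\infty=\tilde O(|p_i-p_j|)$. Suppose $W$ is observed with independent Gaussian noise of known variance $\tilde O(\nu^2)$. Using $\tilde O(1)$ products of the observed matrix or its transpose with vectors, one can find a partition $P$ of the rows with the following properties.

(a) Outside a negligible event, $\|(I-P)W\|_{\rm op}^2=\tilde O(\nu^2\sqrt{nd})$.

(b) Group the nodes into *atoms* by position intervals of length $\nu/\sqrt d$. In the common refinement of any prescribed number $\tilde O(1)$ of runs, the number of classes meeting a given atom has $m$-th moment $O(1)$.

**Lemma 7** (One trial). Condition on cells with the properties above. Each kept trial defines numbers $e_i\ge0$ with $\sum_ie_i^2=\tilde O(d\tau^2)$ outside a negligible event. Suppose $i,j$ share a cell and $\Delta_{ij}\ge\tau\log d$. Then, with probability $\gtrsim1/\log d$, the trial is kept and either $P'$ separates $i$ from $j$ or $\Delta_{ij}\le C\sqrt{\log d}\,(e_i+e_j)$.

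## 2 Proofs

Suppose one adaptive strategy is run in two experiments $\mathbb P,\mathbb P'$ that have the same prior, fresh standard Gaussian noise, and answer means $\mu_q,\mu_q'$. The chain rule and data processing give, for every event $E$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac12\sum_q\mathbb E\|\mu_q-\mu'_q\|^2,\qquad \mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(E))}.\tag{2}$$

In the hard example, the columns of $U$ have disjoint supports. Standard bounds give $\mathbb E\|U\|_{\rm op}^2\lesssim d/k$ and $\mathbb E\|G\|_{\rm op}^2\lesssim k$, where $\|G\|_{\rm op}$ is the maximum of $G(v_1,\dots,v_m)$ over unit vectors. Also, with probability $1-o(1)$,

$$\|u_a\|^2\asymp d/k\ \text{ for all }a,\quad\|S\|^2\asymp k^m,\quad\|S_{(1)}\|_{\rm op}^2\lesssim k^{m-1},\quad\|S\|_\infty\lesssim\sqrt{\log d}.\tag{3}$$

**Proof of Lemma 1.** Let $\ell=\lceil\log^2d\rceil$. With probability $1-o(1)$, the order statistics in every cell leave no gap in $[0,1]$ longer than $3\log d/n$, and satisfy $t_{(i)}-t_{(j)}\ge(i-j)/(2n)$ whenever $i-j\ge\ell$.

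Put $\zeta=(\ell/n)^{1/\beta}/4$, which is at most $1/(4n)$ because $\beta<1$. Define $\tilde t_{(i)}=\max_{j\le i}\{t_{(j)}+(i-j)\zeta\}$. Then $0\le\tilde t_i-t_i\le\ell\zeta$. Treating $i-j<\ell$ and $i-j\ge\ell$ separately, we get

$$\tilde t_{(i)}-\tilde t_{(j)}\ge\max\Big\{\zeta,\ \frac14\Big(\frac{i-j}n\Big)^{1/\beta}\Big\}\quad\text{for }i>j.\tag{4}$$

Define $\tilde\Psi$ by using $\tilde t$ in place of $t$. Then $\|\tilde\Psi-\Psi\|^2=\tilde O(d^{m-2/\beta})=o(1)$. Relabel each cell in increasing order of $t$.

*Smoothness.* One step in one index changes $\theta$ by $O(\epsilon K\log^{3/2}d/n)=o(1/d)$. Since $s\log d/n$ and $s\ell\zeta$ are $o(1/d)$, the step changes $\tilde\Psi$ by $(L_0+o(1))/d$ if it is steep, and by $o(1/d)$ otherwise. The Lipschitz condition follows from $L_0<L$.

*Monotonicity within a cell.* Since $\int\varphi=0$, we have $\mathbb E\|U^\top\mathbf 1\|^2\le d$. So, with probability $1-o(1)$, all entries of $S(\cdot,U^\top\mathbf 1,\dots,U^\top\mathbf 1)$ are $\tilde O(d^{(m-1)/2})$. Within a cell, the degree of $\theta$ is then a function of $t_i$ with Lipschitz constant $\tilde O(\epsilon Kd^{-(m-1)/2})$.

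This constant is $o(s/\ell)$ for small $\eta$, because $\epsilon K\le d^{-b/2}$ and $s\asymp d^{-(m-1)/2-\eta/\beta}$. By (4), $|t_i-t_j|\le(1+\ell)|\tilde t_i-\tilde t_j|$. Hence, for $i>j$ in one cell, the degrees of $\tilde\Psi+\theta$ satisfy

$$\deg(i)-\deg(j)\ge\tfrac s2(\tilde t_i-\tilde t_j)\ge\big(2(i-j)/d\big)^{1/\beta}.\tag{5}$$

*General pairs.* Every step increases the degree. Let $g=i-j$. If $g\ge C_0n$, at least $(1-2/C_0)g$ steps between $j$ and $i$ are steep, so the increase is at least $g/d$. If $g<C_0n$, the interval meets at most one cell. Either half its steps lie in that cell, and (5) applies, or half are steep, and the increase is at least $g/(2d)\ge(g/d)^{1/\beta}$. $\square$

**Proof of Lemma 2.** On the event (3),

$$\|\theta\|^2\asymp\epsilon^2d^m,\qquad\|\theta_{(1)}\|_{\rm op}^2\lesssim\|\theta\|^2/k,\qquad\|P^{\otimes m}\theta\|^2\lesssim\|\theta\|^2\|PU\|^2/d.\tag{6}$$

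Let $\Pi$ project onto the span of the queried functionals. Orthogonalizing them in order shows that $\mathbb E\|\Pi\mathcal E\|^2=o(\epsilon^2d^m)$, and that the unqueried noise is conditionally standard Gaussian. Put $\mathcal Z=(I-\Pi)\mathcal E+\Pi\mathcal E'$, with $\mathcal E'$ an independent copy of $\mathcal E$. Then $\mathcal Z$ is standard Gaussian and independent of $(t,G,P)$, and $\|\mathcal Z-\mathcal E\|=o(\|\theta\|)$ with probability $1-o(1)$.

For each $\pi$, let $R_\pi$ act on mode 1 by projecting out the column spaces of $(P^{\otimes m}\Psi)_{(1)}$ and $(\tilde\Psi\circ\pi)_{(1)}$. These have total dimension at most four. With $r=\operatorname{rank}P$, the variable $\|R_\pi(P^{\otimes m}\mathcal Z-\theta\circ\pi)\|$ has conditional mean square at least $(r-4)_+^m+(1-o(1))\|\theta\|^2$, by (6).

This variable is 1-Lipschitz in $\mathcal Z$. With probability $1-o(1)$, it is therefore within $O(\sqrt{d\log d})=o(\|\theta\|)$ of its root mean square for all $d!$ permutations. The error norm is then at least
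$$\sqrt{(r-4)_+^m+\|\theta\|^2}-\|P^{\otimes m}\theta\|-o(\|\theta\|).$$
If $r>d^{1-\eta}$, then $r^m\gg\|\theta\|^2$ for small $\eta$. Otherwise (6) gives $\|P^{\otimes m}\theta\|=o(\|\theta\|)$, except with probability $o(1)$, because $P$ misses $U$. In both cases the error norm is at least $\|\theta\|/2$. $\square$

**Proof of Lemma 3.** *Step 1: reduction to fresh noise.* Put $\delta=2msd^{(m-1)/2}\lesssim d^{-\eta}$ and $Q=m(mT)^m$. Consider a player who first sees $x=\delta t+\xi_0$ and then makes $Q$ adaptive queries. Query $q$ names $m-1$ modes and a unit vector $v$ for each. Its answer is
$$y_q=\epsilon U\gamma_q+\xi_q,$$
where $\gamma_q\in\mathbb R^k$ is the contraction of $G$ with the vectors $U^\top v$. The $\xi_q$ are independent standard Gaussian vectors.

This player can simulate the sorting step. In distribution,

$$\mathcal Y'=\big(\Psi+\tfrac{\sqrt3}2\mathcal E_1\big)+\tfrac12\big(\mathrm{Sym}\,\mathcal X+(I-\mathrm{Sym})\mathcal E_2\big),\qquad\mathcal X=\epsilon U^{\otimes m}G+\mathcal E_3,\tag{7}$$

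with independent standard Gaussian $\mathcal E_j$. The linear part of the affine map $t\mapsto\Psi$ has norm at most $\delta/2$. So the player can generate the first bracket by applying this map to $x/\delta$ and adding Gaussian noise. The player also draws $\mathcal E_2$. It remains to supply weighted degrees of $\mathcal X$.

Orthonormalize the weight vectors in order of use, obtaining at most $mT$ vectors $f_1,f_2,\dots$. Let $\mathcal S_j$ be spanned by the product tensors with at least $m-1$ factors among $f_1,\dots,f_j$. The projection of $\mathcal X$ on $\mathcal S_j$ determines every weighted degree with weights in their span.

Complete $f_1,\dots,f_j$ to an orthonormal basis. Then $\mathcal S_j\ominus\mathcal S_{j-1}$ is spanned by products of basis vectors, and their noise coordinates are independent standard normals given the past. Each such coordinate can be simulated from one of the $mj^{m-1}$ queries built from $f_1,\dots,f_j$. Different coordinates use different answers, or orthogonal directions of one answer. Thus $Q$ queries suffice.

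Now round every coordinate of $U^\top v$, in the definition of $\gamma_q$, toward zero to a multiple of $d^{-C_1}$. For large $C_1$, (2) and Pinsker's inequality show that this changes the joint law by $o(1)$. We work with the rounded game. Put $B=C_2Q\log d$, with $C_2$ large. The bound on $T$ gives $B^{8m+1}\le d^{\eta/2}$.

*Step 2: the case $m=2$.* Here $K=1$ and $k^3\gtrsim d^{1+3\eta}$. Let $\mathbb P'$ replace $x$ and all answers by pure noise. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\lesssim d\delta^2+Q\epsilon^2n^2k\lesssim d^{1-2\eta}.$$

Under $\mathbb P'$, the projection $P$ is independent of $t$. We have $\|PU\|^2=z^\top Az$, where the $z_i=\varphi(2t_i)$ are independent, centered and bounded by one. The matrix $A$ keeps the diagonal blocks of $P$ indexed by cells, so $0\preceq A\preceq I$ and $\operatorname{tr}A\le\operatorname{rank}P$. Gaussian linearization gives
$$\mathbb E'[e^{z^\top Az/4}\mid P]\le\det(I-A/2)^{-1/2}\le e^{\operatorname{rank}(P)/2}.$$
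Hence the event $\{\operatorname{rank}P\le d^{1-\eta},\ \|PU\|^2>8d^{1-\eta}\}$ has $\mathbb P'$-probability at most $\exp(-d^{1-\eta})$. By (2), its $\mathbb P$-probability is $o(1)$.

From now on $m\ge3$. We regard an orthonormal basis of the range of $P$ as the vectors named in query $Q+1$.

*Step 3: one hidden column.* For a column $a$ in cell $c$, let $v_c$ be the restriction of $v$ to $c$, and put $\lambda_{a,q}=d^{-2}+\epsilon\max_{p<q}|\gamma_p(a)|$. We claim that, with probability $1-o(1)$,

$$\langle u_a,v\rangle^2\lesssim B\sum_{i\in c:\ t_i\in J_a}v_i^2+\frac{B^2}K\|v_c\|^2+\frac{B^2n\lambda_{a,q}^2}{K^2}\|v_c\|^2\tag{8}$$

for all $a,q$ with $\lambda_{a,q}\le d^{-\eta}$ and all $v$ named in query $q$.

Fix $a$ and a power of two $\lambda\in[d^{-2},2d^{-\eta}]$. Let $\mathcal C=\{i\in c:t_i\in J_a\cup[\frac12,1]\}$. Condition on $G$, the player's randomness, $\mathcal C$, and all $t_i$ with $i\notin\mathcal C$. This fixes every column except $u_a$.

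Introduce $X_p=\lambda u_a+\xi_p'$, where $\xi_p',\xi_p''$ are independent standard Gaussian vectors for $p\le Q$. As long as $\mu_p=\epsilon\gamma_p(a)/\lambda$ lies in $[-1,1]$, the answers can be realized as
$$y_p=\epsilon\sum_{a'\ne a}\gamma_p(a')u_{a'}+\mu_pX_p+\sqrt{1-\mu_p^2}\,\xi_p''.$$
Stop after naming the first query with $|\mu_p|>1$.

Condition further on $x$, $X$ and $\xi''$. The stopped game now depends on $u_a$ only through at most $mQ$ rounded inner products, each with $d^{O(1)}$ possible values. So all vectors it names belong to a list of at most $e^B$ vectors determined by the conditioning.

The $t_i$ with $i\in\mathcal C$ remain independent. Their densities on $J_a\cup[\frac12,1]$ are proportional to
$$g_i(t)\exp\sum_p\big(\lambda X_p(i)\varphi_a(t)-\lambda^2\varphi_a(t)^2/2\big),\qquad g_i(t)=e^{\delta x_it-\delta^2t^2/2}.$$
Outside a negligible event, all $|x_i|$ and $|X_p(i)|$ are at most $\log d$. Then $g_i=1+o(1)$, and the second factor is $1+O(B\lambda)$ with $B\lambda=o(1)$.

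The function $g_i$ is bounded on the complex disc of radius $1/(\delta\log d)$. Its Taylor polynomial of degree $\lfloor3/\eta\rfloor$ therefore has error $\tilde O(d^{-3})$ on $[0,1]$. The vanishing moments of $\varphi$ give

$$\Big|\int\varphi_ag_i\Big|\le d^{-2}/K.\tag{9}$$

Conditionally, we obtain $\mathbb P(t_i\in J_a)\lesssim1/K$ and $|\mathbb Eu_a(i)|\lesssim B\lambda/K$.

Fix $v$ in the list. At most $K$ coordinates in $c$ have $|v_i|>\|v_c\|/\sqrt K$. By a Chernoff bound, only $O(B)$ of them have $t_i\in J_a$, except with probability $e^{-2B}$. By Cauchy–Schwarz, they contribute the first term of (8).

The sum of $v_iu_a(i)$ over the other coordinates has mean $O(B\lambda\sqrt n\|v_c\|/K)$ and variance $O(\|v_c\|^2/K)$. Its summands are bounded by $\|v_c\|/\sqrt K$. Bernstein's inequality bounds its deviation by $O(B\|v_c\|/\sqrt K)$, except with probability $e^{-2B}$. Take a union bound over the list, $a$ and $\lambda$, and choose $\lambda\in[\lambda_{a,q},2\lambda_{a,q})$. This proves (8).

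*Step 4: the core.* Call a query *tame* if each of its vectors satisfies $\|U^\top v\|\le B^2$. Put $\Gamma=K+\epsilon^2d$. We claim that, with probability $1-o(1)$, for every $q\le Q$ such that queries $1,\dots,q$ are tame,

$$\sum_{a\text{ in cell }c}\gamma_q(a)^2\le B^{8m}\Gamma\quad\text{for all cells }c.\tag{10}$$

We may answer untame queries by pure noise, as this does not affect the claim. Let $\mathbb P'$ keep $x$ and answer every query by pure noise. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le Q\epsilon^2B^{4m-4}\,\mathbb E\|U\|_{\rm op}^2\,\mathbb E\|G\|_{\rm op}^2\lesssim B^{4m-3}\Gamma.$$
Under $\mathbb P'$, the queries and $t$ are jointly independent of $G$. For a tame query, the $\gamma_q(a)$ are then conditionally independent centered Gaussians with variance at most $B^{4m-4}$. A $\chi^2_K$ tail bound and a union bound show that the claim fails with $\mathbb P'$-probability at most $\exp(-B^{4m}\Gamma)$. Now (2) proves the claim.

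*Step 5: induction.* Since $K\asymp kn/d$ and $3\rho\ge2+b/2$,
$$\frac{\epsilon^2n}K\lesssim\frac d{k^3}\lesssim d^{-3\eta},\qquad\frac{\epsilon^4nd}{K^2}\lesssim\frac{d^3}{k^6n}\lesssim d^{-5\eta},\qquad\epsilon^2\Gamma\lesssim d^{-1/3}.$$
Thus $(1+n/K^2)\epsilon^2\Gamma\lesssim d^{-3\eta}$.

Assume (8) and (10), and suppose that all queries before $q$ are tame. In each cell,
$$\Big(1+\frac n{K^2}\Big)\sum_a\lambda_{a,q}^2\lesssim d^{-3}+QB^{8m}d^{-3\eta}=o(d^{-2\eta}).$$
So (8) applies to every $a$. Summing it gives $\|U^\top v\|^2\lesssim B^2$, and query $q$ is tame. By induction, query $Q+1$ is tame, so $\|PU\|^2\le B^4\operatorname{rank}P$. Hence $P$ misses $U$. $\square$

**Proof of Lemma 4.** Here $K=1$. Give the player $x$, and hence the first bracket of (7). After orthogonalization, the remaining observations are $\langle A_q,2\theta\rangle+\xi_q$, with $\|A_q\|=1$ and fresh standard normal $\xi_q$. Let $\mathbb P'$ remove $\theta$ from these observations. Under $\mathbb P'$, the $A_q$ and $P$ are independent of $(t,G)$ given $x$.

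Put $\Sigma=\mathbb E[UU^\top\mid x]$. Its diagonal entries are at most one. By (9), its other entries are $O(d^{-4})$ outside a negligible event. So $\|\Sigma\|_{\rm op}\le2$ outside that event, and $\|\Sigma\|_{\rm op}\le d$ always.

Distinct cells are independent given $x$, so the conditional covariance of $2\theta$ has norm at most $\epsilon^2\|\Sigma\|_{\rm op}^m$. Therefore $\mathrm{KL}(\mathbb P'\|\mathbb P)\lesssim d^b\epsilon^2=o(1)$. Finally, $\mathbb E'[\|PU\|^2\mid x,P]=\operatorname{tr}(P\Sigma)\le\|\Sigma\|_{\rm op}\operatorname{rank}P$. The inequalities of Markov and Pinsker finish the proof. $\square$

**Proof of Lemma 5.** This is the standard bump argument, with bumps that leave the degrees unchanged. Put $k=\lceil d^{m/(m+2)}\log d\rceil$ and $p=\lfloor d/k\rfloor$. Let the columns of $U$ be $k$ disjoint translates of $(\sin(2\pi j/p))_{j\in[p]}$. Let $S$ be symmetric, with an independent uniform sign for each set of $m$ distinct indices and zeros elsewhere.

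For a small constant $c$, put $\theta=(c/k)U^{\otimes m}S$. Then $\Theta=(i_1+\dots+i_m)/d+\theta$ belongs to $\mathcal P_1\subset\mathcal P_\beta$. The divergence from the experiment without $\theta$ is $\|\theta\|^2/2\asymp d^m/k^2=o(k^m)$.

A squared error below $\|\theta\|^2/10$ requires, under some permutation, guessing nine tenths of the $\binom km$ signs. Without $\theta$ in the data, this has probability at most $d!\,e^{-\Omega(k^m)}=e^{-\Omega(k^m)}$. By (2), it has probability $o(1)$ with $\theta$ present. $\square$

**Proof of Lemma 6.** Add noise, if needed, to make the variance at least $\nu^2$. Make $O(\log^4d)$ independent copies, and rescale them to unit noise. It now suffices in (a) to prove the bound $\tilde O(\sqrt{nd})$. Rows in a common atom satisfy $\|W_i-W_j\|\le L_2$, where $L_2=\tilde O(1)$.

Reserve one copy $Y=W+Z$. For a partition $P$, put $H=I-P$ and $A=H(YY^\top-dI)H$. Let $\Pi_W$ project onto the row space of $W$. Outside a negligible event, $\|ZZ^\top-dI\|_{\rm op}\lesssim\sqrt{nd}$ and $\|Z\Pi_W\|_{\rm op}\lesssim\sqrt n$. Expand $A$ using these bounds. For every $P$ and every $a\ge\max\{\|A\|_{\rm op},C\sqrt{nd}\}$, we obtain

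$$\|HW\|_{\rm op}^2\le2a,\qquad\|A-HWY^\top H\|_{\rm op}\le a/8.\tag{11}$$

Let $\ell=\lceil\log_2d\rceil$. We maintain the invariant $\|(A/a)^\ell\|\le1$, starting with one class and $a=d^4$. Let $D$ be a large power of $\log d$. While $a\ge D\sqrt{nd}$, perform the following round.

1. Fix $F=H(A/a)^{\ell-1}$ and $w=a/(100\sqrt n)$.
2. Repeat $\lceil\log^2d\rceil$ times: draw a standard Gaussian $\omega$, and compute the scores $Y'Y^\top F\omega$ with an unused copy $Y'$. Split every class by binning its scores on a uniformly shifted grid of width $w$.
3. Replace $a$ by $2^{-1/\ell}a$.

There are $O(\log^2d)$ rounds, and each score vector needs $O(\log d)$ products.

*Number of classes.* The invariant and Hölder's inequality give $\|F\|^2\le n^{1/\ell}\le2$. Put $y=Y^\top F\omega$. Outside a negligible event,
$$\|y\|\le\sqrt{d+a}\log d,\qquad\|\Pi_Wy\|\le2\sqrt a\log d,\qquad\|(Y'-W)y\|_\infty\le\sqrt{d+a}\log^2d\le w.$$
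The scores in an atom therefore span $O\big((L_2+1)w\log^2d/\sqrt D\big)$.

Let $N$ be the total number of binnings over all prescribed runs, which is bounded independently of $D$. Choose $D$ so that this span is less than $w/N$. Each binning then divides an atom between at most two bins, and does so with conditional probability at most $1/N$. The $m$-th moment of the number of pieces is at most $(1+2^m/N)^N+o(1)=O(1)$. This proves (b).

*The invariant.* Put $R=WY^\top F$. Two nodes sharing a bin have $|\langle R_i-R_j,\omega\rangle|\le3w$. If $\|R_i-R_j\|>6w$, this inequality has probability at most $1/2$. Outside a negligible event, the round therefore separates all such pairs.

The new complement $H'$ then satisfies $\|H'R\|\le6w\sqrt n$. Since $H'=H'H$, (11) gives
$$\|H'(A/a)^\ell\|\le0.06+\sqrt2/8<1/2.$$
The new matrix is $A'=H'AH'$. Jensen's inequality gives $(e^\top Ae)^{2\ell}\le e^\top A^{2\ell}e$ for every unit vector $e$. Summing over an eigenbasis of $A'$ in the range of $H'$ yields $\|(A'/a)^\ell\|\le1/2$. This restores the invariant after step 3. At termination $a\asymp D\sqrt{nd}$, so (11) proves (a). $\square$

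**Proof of Lemma 7.** Contract a fixed array with some of $\omega_3,\dots,\omega_m$. By hypercontractivity, this increases its sup norm by a factor of at most $\log^md$, outside a negligible event. A further contraction with $v$ costs at most another factor $\log d$. Indeed, given $P_V$ and $g$, the variable $\langle g,v\rangle$ is Gaussian with variance $\|P_Vg_V\|^2/|V|\le\|g\|_\infty^2$.

Applied to differences of slices, this shows that $W$ is $L_1$-Lipschitz in each position, and that $W'$ satisfies the hypothesis of Lemma 6. The set $V$ has $|V|\ge\sqrt d$ and meets $\tilde O(|V|/\sqrt d)$ atoms of length $d^{-1/2}$. Lemma 6(b) gives $\mathbb E\|v\|^2=\tilde O(d^{-1/2})$. So the trial is discarded with probability $\tilde O(d^{-1/4})$.

*The error terms.* Let $\Pi_\alpha$ average over the intersections of $V$ with position intervals of length $\alpha/(4L_1)$. Since $\alpha=\tilde O(h)$, its rank is $\tilde O(|V|/(d\alpha))$. Put $f=Wv=W'\omega_3$, and let $e_i=e_i'+e_i''$, where
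$$e_i'=\|\Pi_\alpha(I-P_V)W_{V,i}\|/\sqrt{|V|},\qquad e_i''=|((I-P')f)_i|.$$
Lemma 6(a) and $|V|\lesssim\alpha^2hd/\tau^2$ give
$$\sum_i(e_i')^2=\tilde O\big(\sqrt{|V|/d}\,/\alpha\big)=\tilde O(\sqrt h/\tau)=\tilde O(d\tau^2).$$

Next, let $\Pi$ average over position intervals of length $\tau$. Outside a negligible event, $\|\Pi\omega_3\|^2=\tilde O(1/(d\tau))$. Applying $I-\Pi$ along mode 3 of $\Theta^*$ leaves entries of size at most $L\tau$. By the first paragraph, $\|W'(I-\Pi)\omega_3\|_\infty=\tilde O(\tau)$. Lemma 6(a) gives $\|(I-P')W'\|_{\rm op}^2=\tilde O(d^{3/4})$. Since $\tau\ge d^{-2/5}$,
$$\sum_i(e_i'')^2=\tilde O(d^{-1/4}/\tau+d\tau^2)=\tilde O(d\tau^2).$$

*A fixed pair.* Let $g=W_{\cdot i}-W_{\cdot j}$, so that $\mathbb E\|g\|^2/d=\Delta_{ij}^2$. By hypercontractivity and the Paley–Zygmund inequality, $\|g\|^2/d\ge\Delta_{ij}^2/2$ with probability bounded below. Also $\|g\|_\infty\le L_1\bar h$, because $i$ and $j$ share a cell.

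Let $\phi_\alpha$ be the fraction of coordinates with $|g|\ge\alpha$. Dyadic decomposition gives an allowed $\alpha$ with $\phi_\alpha\alpha^2\gtrsim\Delta_{ij}^2/\log d$. The trial draws this value with probability $\gtrsim1/\log d$. Then $\phi_\alpha\alpha^2/\tau^2\gtrsim\log d$. By Chebyshev's inequality for the sampled cells, these coordinates form a fraction $\gtrsim\phi_\alpha$ of $V$ with probability at least $1/2$.

On these coordinates $|\Pi_\alpha g_V|\ge\alpha/2$, since $g$ is $2L_1$-Lipschitz. Hence
$$\frac{\Delta_{ij}}{\sqrt{\log d}}\lesssim\frac{\|\Pi_\alpha g_V\|}{\sqrt{|V|}}\le\frac{\|P_Vg_V\|}{\sqrt{|V|}}+e_i'+e_j'.$$
The first term on the right is the conditional standard deviation of the Gaussian variable $f_i-f_j$. It is at most $|f_i-f_j|$ with probability at least $0.3$. If $P'$ does not separate $i$ from $j$, then $|f_i-f_j|\le e_i''+e_j''$. Subtracting the probability of discarding the trial completes the proof. $\square$

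## 3 Further thoughts

The two formulas for $\kappa$ come from different obstructions. For matrices, one query carries information $O(d^2/k^3)$ about the hard example, which is too little to classify $d$ nodes once $k\gg d^{1/3}$. For $m\ge3$, a sample of resolved cells supplies weights that classify the other nodes. The obstruction is then to resolve the sample, and it is governed by the quantity $\epsilon^4nd/K^2$ in Step 5.

Several questions remain open. What is the optimal exponent with $T=d^\gamma$ queries for a fixed $\gamma>0$? For $m\ge3$ and $b<1$, does Theorem 1.1 survive when the weights need not be products of vectors? Do the same exponents hold for Bernoulli observations, where the Gaussian reduction in Step 1 is unavailable?
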